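\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Worst-Case Spectral Gap for Phase Retrieval from Quadratic Phase Illuminations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study phase retrieval on the grid $\{0,\dots,N\}^2$ from oversampled diffraction patterns with the deterministic masks $\exp(id\,n\cdot n)$. The images have pixel moduli between $1$ and a fixed $R>1$. For every pair of such masks and all large $N$ we construct almost constant images at which noise is amplified by $\exp(c\sqrt N)$, and at which the RAAR algorithm locally needs $\exp(c\sqrt N)$ iterations to halve the error, for any relaxation parameters in $[0,1]$. The order $\sqrt N$ is sharp. If the two values of $d$ differ by $\kappa/N^2$, with $0<\kappa\le\pi$, then every image of the class is determined up to a constant phase, with global Lipschitz constant at most $\kappa^{-1}\exp(C\sqrt N)$. For $R=2$ and any fixed number $L$ of quadratic masks, the worst spectral gap is at most $\exp(-N^{c/L})$ for large $N$.
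\end{abstract}

\section{Introduction}

Detectors in electron microscopy, X-ray imaging and wavefront sensing record the intensity of a wave and lose its phase. A classical remedy is to record the intensity in two planes \cite{Misell,Gonsalves}. This amounts to multiplying the unknown image by two quadratic phase masks before taking the Fourier transform.

Two questions arise for any such scheme: whether the data determine the image stably, and how fast an algorithm finds it. For random masks, uniqueness was proved by Fannjiang \cite{Fannjiang}. Local geometric convergence of projection algorithms was derived from a \emph{spectral gap} in \cite{CF,CFL}, and recent results on stability and convergence for random masks include \cite{Cai,HW}. Li and Zhou \cite{LZ} replaced the random masks by $\exp(id\,n\cdot n)$ and studied Luke's RAAR algorithm \cite{Luke} in this setting. Their convergence theorem rests on the positivity of the gap, for which no estimate is given. Their experiments suggest that recovery from two patterns is fast and stable. We ask how far these conclusions can be made quantitative.

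It is known that phase retrieval can be badly conditioned. Signals with nearly disjoint measurements cause instability \cite{CCD,AG}, and smooth edges or loose supports make a single Fourier pattern ill-conditioned \cite{BEGM}. We therefore take a favourable class, the images with $1\le|x(n)|\le R$ at every pixel. They have exactly known support, hard edges and no dominant pixel. On this class Iwen, Merhi and Perlmutter \cite{IMP} proved polynomial lower bounds for the Lipschitz constant of recovery from locally supported masks. In the positive direction, the closest result we know is due to Maretzke and Hohage \cite{MH}. For Fresnel data linearized at a plane wave, they showed that two distances give a stability constant which is algebraic in the Fresnel number. For strong objects there are the transport of intensity method \cite{Teague}, which needs a field without zeros, and recursions from the edge of the aperture \cite{TF}, which can lose a factor at every step.

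We show that on this class the best worst-case constant attainable with two quadratic masks is $\exp(\Theta(\sqrt N))$. The lower bound holds for every pair of masks, and near every continuous picture. The matching upper bound holds for two weakly defocused patterns. It concerns the full nonlinear problem and assumes nothing about zeros of the field or irreducibility of the $z$-transform. We also show that no fixed number of quadratic masks gives a polynomial gap on the class with $R=2$. For the particular values $d=\pm3$ used in \cite{LZ}, we place the constant between $\exp(c\sqrt N)$ and $\exp(CN\log N)$, but do not determine its order.

The scale $\sqrt N$ is familiar from polynomials of one variable with bounded coefficients \cite{BE,BEK}, and Lemma~\ref{lem:good} adapts the harmonic measure argument of that theory. Our upper bound also borrows from Wiman--Valiron theory \cite{Hayman} the idea that a power series behaves like a monomial where it is large. We find enough such points by the Alexandrov--Bakelman--Pucci method of sliding paraboloids, in the form used in \cite{Savin}.

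Section~\ref{sec:setup} describes the measurements and collects some tools. Section~\ref{sec:main} relates RAAR to the gap and states the theorems. The examples are constructed in Section~\ref{sec:lower}, the stability estimate is proved in Section~\ref{sec:upper}, and Section~\ref{sec:concl} concludes.

\section{Measurement model and preliminaries}\label{sec:setup}

\subsection{Oversampled patterns with quadratic phase shifts}

Let $\cN=\{0,\dots,N\}^2$. For an image $x\in\C^{\cN}$ and $d\in\R$ put
\[
\hat x_d(\omega)=\sum_{n\in\cN}x(n)e^{id\,n\cdot n-in\cdot\omega}.
\]
Fix $M\ge2N+1$ and let $\Omega=\frac{2\pi}{M}\{0,\dots,M-1\}^2$. The propagation matrix with shifts $d_1,\dots,d_L$ is the isometry
\[
Ax=\frac1{M\sqrt L}\bigl(\hat x_{d_j}(\omega)\bigr)_{1\le j\le L,\ \omega\in\Omega},
\]
and the data are $|Ax|$. We write $\norm{\cdot}$ for the Euclidean norm, $z\perp v$ for $\re\langle z,v\rangle=0$, and
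\[
\dist(x,x')=\min_{|a|=1}\norm{x-ax'},\qquad
\cK_R=\{x:\ 1\le|x(n)|\le R\text{ for all }n\in\cN\}.
\]
If $Ax$ has no zero entry, let $B=\diag(\overline{Ax}/|Ax|)A$ and define the gap
\[
\gamma(x)=\min\{\norm{\re(Bz)}:\ \norm z=1,\ z\perp ix\}.
\]
The singular value $\sigma_2$ of \cite{LZ} is the maximum of $\norm{\im(Bz)}$ over the same set, so $\sigma_2^2=1-\gamma^2$.

\subsection{Some known results}

We use three published results. Here $\norm{\cdot}_{\mathbb T}$ is the distance to the nearest integer.

\emph{Weyl's inequality} \cite[Proposition 4.3]{GT}. For $0<\theta<1/2$ there is an integer $Q$ with the following property. If $|\sum_{k=0}^{\ell-1}e^{2\pi i(a_2k^2+a_1k)}|>\theta\ell$, then some integer $1\le q\le Q$ satisfies $\norm{qa_j}_{\mathbb T}\le Q\ell^{-j}$ for $j=1,2$.

\emph{The Bernstein and Markov inequalities in $L^1[-1,1]$} \cite[Chapter 8]{DT}. A polynomial $p(v)$ of degree at most $r$ satisfies $\|\sqrt{1-v^2}\,p'\|_1\le Cr\norm p_1$ and $\norm{p'}_1\le Cr^2\norm p_1$.

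\emph{Maynard's theorem} \cite[Corollary 1.2]{Maynard}. There is an absolute $c_0\in(0,1]$ such that, for any reals $a_1,\dots,a_L$, some integer $1\le q\le\sqrt N$ satisfies $\norm{q^2a_j}_{\mathbb T}\le C_LN^{-c_0/L}$ for all $j$.

\subsection{Two lemmas on weak quadratic phases}

\begin{lem}\label{lem:gauss}
Let $\varphi(\omega)=\sum_{m=0}^Ta(m)e^{-i\omega m}$ with $|a(m)|\le a_0$. Suppose that $\omega_0$ is real and $|\varphi|\le\eta$ on the complex disc $|\omega-\omega_0|\le b$. Then for real $|t|\le b/(8T)$,
\[
\Bigl|\sum_{m=0}^Ta(m)e^{itm^2-i\omega_0m}\Bigr|\le\eta+2a_0(T+1)e^{-bT/2}.
\]
\end{lem}
\begin{proof}
The sum equals $\E\varphi(\omega_0+\sigma\chi)$, where $\chi$ is a standard real Gaussian and $\sigma^2=-2it$. On the event $|\sigma\chi|>b$ use $|\varphi(\omega_0+h)|\le a_0(T+1)e^{T|h|}$ and the Cauchy--Schwarz inequality, with $\E e^{2T|\sigma\chi|}\le2e^{4T^2|t|}$ and $\mathbb P(|\sigma\chi|>b)\le2e^{-b^2/(4|t|)}$.
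\end{proof}

\begin{lem}\label{lem:window}
For $T\ge4$ and $0<b\le1$ there is $g:\{0,\dots,T\}\to[0,1]$, equal to $1$ on $[T/4,3T/4]$, such that
\[
\Bigl|\sum_mg(m)e^{itm^2-i\omega m}\Bigr|\le CTe^{-cbT}\qquad(b\le|\omega|\le\pi,\ |t|\le cb/T).
\]
The constants are absolute.
\end{lem}
\begin{proof}
Let $\ell=\lceil20/b\rceil$ and $k=\lfloor T/(4\ell)\rfloor\ge bT/84-1$. Convolve the indicator of $\{0,\dots,T-k(\ell-1)\}$ with $k$ copies of the uniform distribution on $\{0,\dots,\ell-1\}$. For complex $|h|\le b/2$ we have $|1-e^{-i(\omega+h)}|\ge b/5$, so the transform of that distribution at $\omega+h$ has modulus at most $e^{\ell|h|}/2$. The transform of $g$ is thus at most $(T+1)e^{2T|h|}2^{-k}$. Apply Lemma~\ref{lem:gauss} with radius $b/1000$.
\end{proof}

\section{Worst-case convergence of RAAR algorithm}\label{sec:main}

\subsection{RAAR iteration and the gap}

For complex images let $P_1=AA^*$ and $P_2y=|Ax|\circ y/|y|$. The RAAR iteration in Fourier domain is
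\[
y_{k+1}=\beta_k\bigl(y_k+P_1(2P_2y_k-y_k)\bigr)-(2\beta_k-1)P_2y_k,\qquad x_k=A^*y_k .
\]
We start from $y_1=Ax_1$ and allow $\beta_k\in[0,1]$ to vary. The next proposition shows that the gap controls the local speed. Part (b) is due to \cite{CFL}.

\begin{prop}\label{prop:raar}
Suppose that $Ax$ has no zero entry, and let $\gamma=\gamma(x)$.
\begin{itemize}
\item[(a)] There is a unit vector $h$ such that, for $x_1=x+th$ and any $\beta_1,\dots,\beta_k\in[0,1]$,
\[
\lim_{t\to0}\frac{\dist(x_{k+1},x)}{\dist(x_1,x)}\ge1-k\gamma .
\]
\item[(b)] If $\gamma>0$, all $\beta_k=1/2$ and $x_1$ is close enough to $x$, then $\dist(x_{k+1},x)\le(1-\gamma^2/2)^k\dist(x_1,x)$.
\end{itemize}
\end{prop}
\begin{proof}
The derivative of $P_2$ at $Ax$ is the real orthogonal projection $\Pi$ onto $\{v:\re(\overline{Ax}\circ v)=0\}$. One step therefore has derivative
\[
J_\beta=\tfrac\beta2\bigl(I+(2P_1-I)(2\Pi-I)\bigr)+(1-\beta)\Pi,\qquad\norm{J_\beta}\le1 .
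\]
Let $h$ attain $\gamma$, and put $v=Ah$ and $e=v-\Pi v$. Then $\norm e=\gamma$, and $J_\beta v-v=-P_1e+(2\beta-1)(I-P_1)e$ has norm at most $\gamma$. Hence $p=A^*J_{\beta_k}\cdots J_{\beta_1}v$ satisfies $\norm{p-h}\le k\gamma$. The limit in (a) is the norm of the projection of $p$ onto $(ix)^\perp$, which is at least $1-k\gamma$.

For $\beta=1/2$ the iteration is $x_{k+1}=A^*P_2Ax_k$, and it commutes with constant phases. Its derivative $A^*\Pi A$ is symmetric, fixes $ix$, and has quadratic form $\norm{\im(Bz)}^2$. Its norm on $(ix)^\perp$ is $1-\gamma^2$, which gives (b).
\end{proof}

\subsection{Main results}

\begin{theorem}[Lower bound for every pair of shifts]\label{thm:lower}
Let $f:[0,1]^2\to[1,\infty)$ be continuous and $0<\varepsilon\le1$. There are $c>0$ and $N_0$, depending only on $f$ and $\varepsilon$, such that the following holds for $N\ge N_0$. Let $d_1,d_2$ be arbitrary, and let any further shifts lie within $cN^{-3/2}$ of $d_1$ or $d_2$. Then there are complex images $x^\pm$ with $|x^\pm(n)-f(n/N)|\le\varepsilon$ for all $n$, such that $Ax^+$ has no zero entry and
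\[
\dist(x^+,x^-)\ge cN,\qquad \norm{\,|Ax^+|-|Ax^-|\,}\le e^{-c\sqrt N},\qquad\gamma(x^+)\le e^{-c\sqrt N}.
\]
For a single pattern the same holds with real positive images $x^\pm$.
\end{theorem}

For any $R>1$, a constant $f$ and a small $\varepsilon$ give examples in $\cK_R$. The next theorem shows that $\sqrt N$ cannot be replaced by anything of larger order.

\begin{theorem}[Matching upper bound]\label{thm:upper}
For $R\ge1$ there is $C=C(R)$ with the following property. Let $N\ge5$, $L=2$ and $\kappa=|d_1-d_2|N^2\in(0,\pi]$. Then for all $x\in\cK_R$ and all $x'$ with $\norm{x'}_\infty\le R$,
\begin{equation}\label{eq:stab}
\dist(x,x')\le\kappa^{-1}e^{C\sqrt N}\norm{\,|Ax|-|Ax'|\,}.
\end{equation}
If $Ax$ has no zero entry, then also $\gamma(x)\ge\kappa e^{-C\sqrt N}$. For real $x,x'$, inequality \eqref{eq:stab} holds with a single pattern if $\kappa=2|d_1|N^2\in(0,\pi]$.
\end{theorem}

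The condition $\kappa\le\pi$ means that the relative defocus is at most a quarter of a wave between the centre and the corners of the square. Fix such a $\kappa$ and $R>1$. By the two theorems, the worst Lipschitz constant on $\cK_R$ is $\exp(\Theta(\sqrt N))$. By Proposition~\ref{prop:raar}, so is the worst number of steps that optimally tuned RAAR needs to halve an infinitesimal error.

\begin{theorem}[Any fixed number of shifts]\label{thm:many}
There is an absolute $c>0$ such that, for $N\ge N_0(L)$ and arbitrary $d_1,\dots,d_L$, some $x\in\cK_2$ has $Ax$ without zero entries and $\gamma(x)\le\exp(-N^{c/L})$.
\end{theorem}

\section{Small spectral gaps and the proofs of Theorems \ref{thm:lower} and \ref{thm:many}}\label{sec:lower}

Both examples use nearly disjoint measurements, as in \cite{CCD,AG}. The work lies in arranging this for all masks at once, with an image whose pixel moduli are almost prescribed.

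\begin{lem}\label{lem:disjoint}
Let $\eta=\norm{\min(|Au|,|Az|)}$, with the minimum taken entrywise, and suppose $10\eta<\norm z\le\norm u$. Then $x^\pm=u\pm z$ satisfy $\dist(x^+,x^-)\ge\norm z$ and $\norm{\,|Ax^+|-|Ax^-|\,}\le2\eta$. If $Ax^+$ has no zero entry, then $\gamma(x^+)\le2\eta/\norm z$.
\end{lem}
\begin{proof}
The bound on the data is the triangle inequality. Next, $|\langle u,z\rangle|\le\eta(\norm u+\norm z)\le\norm u\norm z/5$, so
\[
\norm{au+bz}^2\ge\tfrac45(|a|^2+|b|^2)\norm z^2\qquad(a,b\in\C).
\]
This gives the bound on the distance. It also shows that $iz$ is at distance at least $\norm z/2$ from the line $\R ix^+$. For the matrix $B$ of $x^+$ we have $\re(Bix^+)=0$. Thus $\re(Biz)=-\re(Biu)$ is bounded entrywise by $\min(|Au|,|Az|)$.
\end{proof}

An arbitrarily small real perturbation of $u$ removes any zero entries of $Ax^+$. We make it tacitly below.

\subsection{Two shifts}

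\begin{lem}\label{lem:moments}
For $0<\varepsilon\le1$ there are $c>0$ and $N_0$ such that for $N\ge N_0$ and $d\in\R$ one can choose $\alpha\in\R$ as follows. Put $\mu(m)=e^{i(dm^2+\alpha m)}$. For every $1$-Lipschitz $F:[0,1]\to[-1,1]$ there is a real sequence $a$ with $|a(m)-F(m/N)|\le\varepsilon$ and
\[
\sum_{m=0}^Na(m)\mu(m)p(m)=0\quad\text{for all polynomials $p$ of degree at most }r=\lfloor c\sqrt N\rfloor .
\]
\end{lem}
\begin{proof}
By the duality of $\ell^1$ and $\ell^\infty$, it suffices to show for complex $p$ of degree at most $r$ that
\begin{equation}\label{eq:dual}
\Bigl|\sum_mF(m/N)\re\bigl(p(m)\mu(m)\bigr)\Bigr|\le\varepsilon\sum_m\bigl|\re\bigl(p(m)\mu(m)\bigr)\bigr|.
\end{equation}
Let $\theta=\varepsilon/32$, take $Q$ from Weyl's inequality, and put $K=5Q$. Let $J$ be the largest integer with $2K^2J^2\le N+1$. Cut $[0,N+1)$ into half-open intervals at the points $K^2j^2$ and $N+1-K^2j^2$, $0\le j<J$. An interval $I$ of length $\ell$, at distance $m_I$ from the nearer end, satisfies
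\begin{equation}\label{eq:blocks}
\ell\ge K^2,\qquad\ell^2\ge K^2m_I,\qquad\ell\le8K^2+8K\sqrt{m_I}.
\end{equation}

Write $\mu(m)=e^{2\pi i(a_2m^2+a_1m)}$. Suppose that $|\sum_I\mu|$ or $|\sum_I\mu^2|$ exceeds $\theta\ell$, where $I$ starts at $m_I$. Then some $1\le q\le2Q$ has $\norm{qa_2}_{\mathbb T}\le Q/\ell^2$ and $\norm{q(a_1+2a_2m_I)}_{\mathbb T}\le Q/\ell$. By \eqref{eq:blocks}, $\norm{qa_1}_{\mathbb T}\le3Q/K^2$. For an interval nearer to the right end, the substitution $m\mapsto N-m$ gives $\norm{q(a_1+2a_2N)}_{\mathbb T}\le3Q/K^2$ instead. These conditions exclude a set of $a_1\in[0,1]$ of measure at most $24Q^2/K^2<1$. We may therefore fix $\alpha=2\pi a_1$ so that both sums are at most $\theta|I|$ on every $I$.

Let $p_I$ be the value of $p$ at the left endpoint of $I$. Put $P=\sum_I|I||p_I|$ and $V=\sum_I|I|\int_I|p'|$. By \eqref{eq:blocks} and the Bernstein and Markov inequalities,
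\[
V\le C\Bigl(\frac{K^2r^2}N+\frac{Kr}{\sqrt N}\Bigr)\int_0^{N+1}|p|\le\theta(P+V)
\]
if $c$ is small. So $V\le2\theta P$. Replacing $p$ by $p_I$ on each $I$ changes either sum in \eqref{eq:dual} by at most $V$. For large $N$ the oscillation of $F(m/N)$ on each $I$ is at most $\theta$, so the left side is at most $V+2\theta P\le4\theta P$. Since $|\cos t|\ge(1+\cos2t)/2$, the sum on the right is at least $P/4-V\ge P/8$. This proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Approximate $f$ within $\varepsilon/6$ by a polynomial. This is a finite linear combination of products $F(s_1)F^*(s_2)$ of functions as in Lemma~\ref{lem:moments}. Apply the lemma, with a small enough tolerance, to the first factors with $d=d_1$ and to the second factors with $d=d_2$. We obtain $\mu_j(m)=e^{i(d_jm^2+\alpha_jm)}$ and a real image $u$, within $\varepsilon/3$ of $f(n/N)$, such that
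\[
\sum_{n_1}u(n)\mu_1(n_1)p(n_1)=0\ \text{ for all }n_2,\qquad
\sum_{n_2}u(n)\mu_2(n_2)p(n_2)=0\ \text{ for all }n_1,
\]
whenever $\deg p\le r=\lfloor c\sqrt N\rfloor$. Let $b=r/(8N)$, take $g$ from Lemma~\ref{lem:window} with $T=N$, and put
\[
z(n)=\tfrac\varepsilon2\,g(n_1)g(n_2)\overline{\mu_1(n_1)\mu_2(n_2)} .
\]
This is an astigmatic wave: the first mask focuses it in one direction and the second mask in the other. We have $\varepsilon N/5\le\norm z\le\norm u$.

Let $d=d_1+t$ with $|t|\le c'b/N$, where $c'$ is a small absolute constant. Write $\omega_1\equiv\alpha_1+\omega'\pmod{2\pi}$ with $|\omega'|\le\pi$. If $|\omega'|\ge b$, then Lemma~\ref{lem:window} gives $|\hat z_d(\omega)|\le CN^2e^{-c'r}$. To treat $|\omega'|\le b$, use the vanishing moments and Taylor's formula. For complex $|v|\le2b$,
\[
\Bigl|\sum_{n_1}u(n)\mu_1(n_1)e^{-ivn_1}\Bigr|\le CN\sum_{k>r}\frac{(N|v|)^k}{k!}\le CN2^{-r}e^{2N|v|}\le CNe^{-r/6}.
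\]
Lemma~\ref{lem:gauss} then gives $|\hat u_d(\omega)|\le CN^2e^{-c'r}$. For $d$ near $d_2$ we argue in the second coordinate. Thus, after decreasing $c$,
\begin{equation}\label{eq:min}
\min\bigl(|\hat u_d(\omega)|,|\hat z_d(\omega)|\bigr)\le e^{-2c\sqrt N}
\end{equation}
for all $\omega$ and all admissible $d$. Lemma~\ref{lem:disjoint} gives the three inequalities.

For a single pattern, carry out the construction with $d_2=-d_1$. Since $u$ is real, $|\hat u_{d_1}(\omega)|=|\hat u_{d_2}(-\omega)|$. The pattern of $\bar z$ with shift $d_1$ is $|\hat z_{d_2}(-\omega)|$. Hence \eqref{eq:min} with $d=d_1$ holds for $\bar z$ as well as for $z$, and so for $\re z$ and $\im z$. Replace $z$ by whichever of these two has the larger norm.
\end{proof}

\subsection{Several shifts}

With three or more unrelated shifts there are not enough coordinate directions. We use instead a sublattice on which all the masks are weak.

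\begin{lem}\label{lem:notch}
Let $k\ge k_0(L)$, $k^4\le T'\le2k^4$ and $|w_1|=\dots=|w_L|=1$. There are $a(0),\dots,a(T')$ with moduli in $[0.9,1.1]$ such that $|\sum_ma(m)w^m|\le e^{-k}$ whenever $|w-w_j|\le3k^{-3}$ for some $j$.
\end{lem}
\begin{proof}
Constants here depend on $L$. After a rotation we may assume $|w_j-1|\ge2/L$ for all $j$. Put $p=1-k^{-2}$ and
\[
Q(w)=\prod_{j=1}^L\Bigl(\frac{w_j-w}{w_j-pw}\Bigr)^k,\qquad
E(w)=\frac{Q(w)/Q(1)-1}{1-w}=\sum_{m\ge0}e_mw^m .
\]
Each fraction in $Q$ equals $1-k^{-2}w/(w_j-pw)$. Its modulus is at most $2/(1+p)\le1+k^{-2}$ on the unit circle, and at most $4$ for $|w|\le1+k^{-2}/2$. On the disc $|w-1|\le1/L$ we have $Q=1+O(1/k)$, so $E=O(1/k)$ there by the maximum principle. On the unit circle $E$ is bounded, and it is $O(k^{-1/2})$ at distance at least $k^{-1/2}$ from the $w_j$. Cauchy's formula on the two circles gives
\[
e_m=O(k^{-1/2}),\qquad e_m=O\bigl(4^{kL}e^{-m/(3k^2)}\bigr).
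\]
Define $Q^*$ and $e_m^*$ in the same way from the points $\bar w_j$, and let $a(m)=1+e_m+e^*_{T'-m}$. For $|w-w_j|\le3k^{-3}$ we have $|w|^{\pm1}\le e^{4k^{-3}}$. Estimating the tails of the two series, we get
\[
\sum_{m=0}^{T'}a(m)w^m=\frac{Q(w)}{Q(1)(1-w)}+\frac{w^{T'}Q^*(1/w)}{Q^*(1)(1-1/w)}+O(e^{-k^2/5}).
\]
The $j$th fractions in $Q(w)$ and $Q^*(1/w)$ are $O(1/k)$, and $|w|^{T'}\le e^{8k}$. The right side is therefore at most $(C/k)^k\le e^{-k}$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $k=\lfloor N^{c_0/(9L)}\rfloor$, $T=k^4$ and $b=k^{-3}$. For large $N$, Maynard's theorem gives $q\le\sqrt N$ with $q^2d_j\equiv t_j\pmod{2\pi}$ and $|t_j|\le k^{-8}$. As $T\le N^{4/9}$, we can split $\{0,\dots,N\}$ into progressions $m_0+q\{0,\dots,T'\}$ with $T\le T'\le2T$. For $n_1=m_0+qm$, the factor $e^{id_jn_1^2-i\omega_1n_1}$ is a unimodular constant times
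\[
w_j^m\,e^{it_jm^2-iq\omega_1m},\qquad w_j=e^{2id_jm_0q}.
\]
On each progression take $a$ from Lemma~\ref{lem:notch}, and set $u(n)=\frac32a(m)$ for all $n_2$. Take $g$ from Lemma~\ref{lem:window}. Set $z(qm,n_2)=g(m)/4$ for $0\le m\le T$, and $z=0$ elsewhere.

If $q\omega_1$ is within $b$ of $2\pi\mathbb Z$, then Lemma~\ref{lem:gauss} gives $|\hat u_{d_j}(\omega)|\le CN^2e^{-ck}$. Otherwise Lemma~\ref{lem:window} gives the same bound for $\hat z_{d_j}(\omega)$. The moduli of $u+z$ lie in $[1.1,1.9]$, and $1/4\le\norm z\le\norm u$. Lemma~\ref{lem:disjoint} yields $\gamma(u+z)\le\exp(-N^{c_0/(10L)})$ for large $N$.
\end{proof}

\section{Stability from the corners and the proof of Theorem~\ref{thm:upper}}\label{sec:upper}

In this section $C$ and the implied constants depend only on $R$. We call a pixel \emph{marked} if it is a corner of $\cN$, or a boundary pixel with one coordinate equal to $\lfloor N/2\rfloor$. There are eight marked pixels. The theorem will follow from a linear estimate.

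\begin{prop}\label{prop:linear}
Let $N\ge5$ and $\kappa=|d_1-d_2|N^2\in(0,\pi]$. Suppose that $\norm x_\infty\le R$, that $|x|\ge1$ at the marked pixels, and that $z\perp ix$. Then
\[
\norm z_\infty\le\kappa^{-1}e^{C\sqrt N}\delta,\qquad\text{where}\quad
\delta=\max_{j=1,2}\ \max_{\omega\in\R^2}\bigl|2\re\bigl(\overline{\hat x_{d_j}(\omega)}\hat z_{d_j}(\omega)\bigr)\bigr| .
\]
\end{prop}

\subsection{Continuation to complex frequencies}

Absorb the first mask into $x$ and $z$. A linear phase only translates $\omega$, so the second mask may be taken to be
\[
(Ux)(n)=e^{i\tau D(n)}x(n),\qquad\tau=d_1-d_2,\qquad D(n)=n_1(N-n_1)+n_2(N-n_2).
\]
Now $\delta$ is invariant under the reflections of the square. Let $\tilde x(n)=\overline{x(N-n_1,N-n_2)}$. Capital letters denote transforms, such as $X(\zeta)=\sum_nx(n)e^{-n\cdot\zeta}$ for $\zeta\in\C^2$, and $U$ acts on their coefficients. For a corner $v$ let $c_v=z(v)/x(v)$, and put
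\[
y=z-c_{\mathbf 0}x,\qquad w=\tilde z+c_{\mathbf 0}\tilde x,
\]
so that $y(0)=0$. Consider
\begin{equation}\label{eq:E}
E_1=Y\tilde X+WX,\qquad E_2=(UY)(U^{-1}\tilde X)+(U^{-1}W)(UX).
\end{equation}
The terms containing $c_{\mathbf 0}$ cancel. At $\zeta=i\omega$ these are, up to a unimodular factor, the two functions in the definition of $\delta$. The maximum principle gives
\begin{equation}\label{eq:Ebound}
|E_1(\zeta)|,\ |E_2(\zeta)|\le\delta\qquad(\re\zeta_1,\re\zeta_2\ge0).
\end{equation}
Averaging over $\omega$ and using $z\perp ix$ gives $|\langle z,x\rangle|\le\delta$. Hence $|c_{\mathbf 0}|\le\delta+\norm y$, and
\begin{equation}\label{eq:zw}
\norm z_\infty+\norm w_\infty\le CN(\norm y_\infty+\delta).
\end{equation}

The plan is to find a point $\zeta$ near which $X$ and $\tilde X$ vary slowly, while $Y$ and $W$ behave like multiples of $e^{-n\cdot\zeta}$. At such a point, $E_1\approx0$ forces $E_2\approx2i\sin(\tau D(n))Y\tilde X$, and so $Y$ must be small. We write $\ball(\zeta,t)$ for closed balls in $\C^2=\R^4$.

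\begin{lem}\label{lem:good}
Let $\norm x_\infty\le R$ and $|x(0)|\ge1$. Let $\rho>0$, and let both coordinates of $\re\zeta^0$ lie in $[\rho,2\rho]$. Put $r=\rho/20$ and $H=1+1/\rho$. For $T\ge1$, all $\zeta\in\ball(\zeta^0,r)$ outside a set of measure $C\rho^4/T$ satisfy $|X(\zeta)|\ge e^{-TH}$ and
\[
\frac1{|\ball(\zeta,t)|}\int_{\ball(\zeta,t)}\bigl|\log|X|-\log|X(\zeta)|\bigr|\le\frac{TH}\rho\,t\qquad(0<t\le r).
\]
\end{lem}
\begin{proof}
When both real parts are positive we have $|X(\zeta)|\le R\prod_j(1+1/\re\zeta_j)$. Consider $\varphi(p)=X(p\re\zeta^0+i\im\zeta^0)$ on the disc of radius $\ell=C_1H$ centred at $\ell+\frac12$. If $C_1=C_1(R)\ge1$ is large, the term $x(0)$ dominates at the centre, and $|\varphi|\ge1/2$ there. At the boundary point $\frac12+\ell(1-e^{i\theta})$ we have
\[
\log|\varphi|\le\log R+2\log\bigl(1+1/(1-\cos\theta)\bigr).
\]
The right side is nonnegative and integrable. Subtracting its Poisson integral from $\log|\varphi|$ gives a subharmonic function $\psi\le\min(0,\log|\varphi|)$ with $\psi\ge-C$ at the centre.

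The Green function of the disc with pole $1$ is at least $1/(2\ell)$ at the centre. By comparison with the half-plane $\re p>\frac12$, it is at most $\log61$ on $|p-1|=1/60$. If $|\varphi|\le e^{-a}$ on this circle, with $a>0$, the maximum principle gives $-C\le-a/(2\ell\log61)$. Consequently $\log|X|\ge-CH$ at some point of $\ball(\zeta^0,r)$.

On $\ball(\zeta^0,6r)$ we have $\log|X|\le CH$. The submean inequality on the ball of radius $5r$ about the point just found gives $\int_{\ball(\zeta^0,4r)}|\log|X||\le CH\rho^4$. The Riesz measure of $\log|X|$ therefore has mass at most $CH\rho^2$ on $\ball(\zeta^0,3r)$. The Riesz decomposition on that ball gives
\[
\int_{\ball(\zeta^0,2r)}\bigl|\nabla\log|X|\bigr|\le CH\rho^3 .
\]
Apply Chebyshev's inequality and the weak type $(1,1)$ maximal inequality. Outside a set of measure $C\rho^4/T$, we get $\log|X(\zeta)|\ge-TH$, and all averages of $|\nabla\log|X||$ over $\ball(\zeta,t)$, $t\le r$, are at most $TH/\rho$. Integration along segments from $\zeta$, almost all of which avoid the zeros of $X$, completes the proof.
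\end{proof}

\begin{lem}\label{lem:wkb}
Let $F$ be the transform of an image, $F(\zeta)\ne0$, $\xi\in\cN$ and $0<\lambda\le2N$. Suppose that $g(h)=F(\zeta+h)e^{\xi\cdot h}/F(\zeta)$ satisfies $|g(h)|\le C$ for $|h|\le1/\lambda$, and $|g(h)|\le Ce^{CN|h|}$ for all $h\in\C^2$. Then
\[
U^{\pm1}F(\zeta)=F(\zeta)\bigl(e^{\pm i\tau D(\xi)}+O(|\tau|N\lambda)\bigr).
\]
\end{lem}
\begin{proof}
It suffices to treat $U$. Let $\chi$ be a standard Gaussian vector in $\R^2$, $\sigma^2=-2i\tau$, and $V=-i\tau(N,N)+\sigma\chi$. Then $\E e^{-m\cdot V}=e^{i\tau D(m)}$ for all $m\in\R^2$, so
\[
UF(\zeta)/F(\zeta)=\E\bigl[e^{-\xi\cdot V}g(V)\bigr].
\]
We have $g(h)=1+a\cdot h+O(\lambda^2|h|^2e^{CN|h|})$ with $|a|\le C\lambda$. This follows from Cauchy's estimates if $|h|\le1/(2\lambda)$, and from the global bound otherwise. The constant term contributes $e^{i\tau D(\xi)}$. The linear term contributes $O(\lambda|\tau|N)$, because $\E[Ve^{-\xi\cdot V}]=-\nabla e^{i\tau D(\xi)}$. Since $|\tau|N^2\le\pi$, we have $|V|\le C|\tau|^{1/2}(1+|\chi|)$ and $N|V|\le C(1+|\chi|)$. The remainder thus contributes $O(\lambda^2|\tau|)$.
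\end{proof}

\subsection{The estimate from one corner}

Let $\cQ$ be the set of pixels within $\ell^\infty$ distance $N/10$ of one of the three nonzero corners. For $K\ge1$ define the concave weight
\[
\Phi(m)=K\bigl(\sqrt{2m_1+m_2}+\sqrt{m_1+2m_2}\bigr),\qquad 0\le\Phi\le4K\sqrt N\ \text{ on }\cN .
\]

\begin{lem}\label{lem:corner}
There is $K_0=K_0(R)$ such that for $K\ge K_0$ and all $m\in\cN$,
\[
|y(m)|\le\kappa^{-1}e^{CK\sqrt N}\delta+\max_{n\in\cQ}|y(n)|e^{\Phi(m)-\Phi(n)} .
\]
\end{lem}
\begin{proof}
Assume $y\ne0$, and let $n$ maximize $|y|e^{-\Phi}$ on $\cN$. Then $n\ne0$. If $n\in\cQ$ there is nothing to prove. Otherwise scale $z$ so that $|y(n)|=1$. We must show $\delta\ge\kappa e^{-CK\sqrt N}$. Put
\[
\nu=n_1+n_2,\qquad\rho=K/\sqrt\nu,\qquad S=\nu\rho=K\sqrt\nu,\qquad\lambda=\eta\nu .
\]
Here $\eta\le1/200$ is a small constant depending on $R$, fixed in Step 5, and $K_0$ is large in terms of $R$ and $\eta$. The constants $C$ depend on neither $\eta$ nor $K$. We may assume
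\begin{equation}\label{eq:small}
\delta\le e^{-4S}/4 .
\end{equation}

\emph{Step 1: a quadratic majorant.} Let $s=\nabla\Phi(n)$. Its coordinates lie in $[\rho,3\rho/2]$. We claim that
\begin{equation}\label{eq:concave}
\Phi(m)-\Phi(n)-(s+t)\cdot(m-n)\le8\nu|t|^2/\rho\qquad(m\in\cN,\ t\in\R^2,\ |t|\le\rho/10).
\end{equation}
Let $l_1=(2,1)$ and $l_2=(1,2)$. Write $t=t_1l_1+t_2l_2$, so that $t_1^2+t_2^2\le|t|^2$. Put $a_j=\sqrt{l_j\cdot n}$, $b_j=\sqrt{l_j\cdot m}$ and $p_j=K/(2a_j)$. Maximizing over $b_j$, we find that the left side of \eqref{eq:concave} is
\[
\sum_j\bigl[2p_ja_j(b_j-a_j)-(p_j+t_j)(b_j^2-a_j^2)\bigr]\le\sum_j\frac{a_j^2t_j^2}{p_j+t_j}.
\]
Since $a_j^2\le2\nu$ and $p_j+t_j\ge\rho/4$, the claim follows.

Let $G(\zeta)=Y(\zeta)e^{n\cdot\zeta}$ and $u=\log|G|$. The mean of $G$ over $\re\zeta=s$ is $y(n)$, so there is $\zeta^0$ with $\re\zeta^0=s$ and $u(\zeta^0)\ge0$. Let $\re\zeta=s+t$ with $|t|\le\rho/20$. The vector $t'=(1/\nu,1/\nu)$ has length at most $\rho/20$ when $K\ge32$. Using $|y(m)|\le e^{\Phi(m)-\Phi(n)}$, and \eqref{eq:concave} at $t-t'$, we get
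\[
|G(\zeta)|\le e^{8\nu|t-t'|^2/\rho}\sum_me^{-t'\cdot(m-n)}\le e^2(1+\nu)^2e^{16\nu|t|^2/\rho}.
\]
With $\Lambda=64\nu/\rho$, this gives
\begin{equation}\label{eq:major}
u(\zeta)\le4\sqrt\nu+\tfrac14\Lambda|\zeta-\zeta^0|^2\qquad\text{on }\ball(\zeta^0,\rho/20).
\end{equation}

\emph{Step 2: sliding paraboloids.} For each $a\in\ball(\zeta^0,\eta\rho)$, maximize $u(\zeta)-\Lambda|\zeta-a|^2$ over $\ball(\zeta^0,\rho/20)$. Let $\Gamma$ be the compact set of all the maximizers. Comparison with $\zeta^0$ shows that each maximum is at least $-\Lambda\eta^2\rho^2=-64\eta^2S$. By \eqref{eq:major}, a maximizer satisfies
\[
\tfrac12\Lambda|\zeta-a|^2\le4\sqrt\nu+\tfrac32\Lambda\eta^2\rho^2\le2\Lambda\eta^2\rho^2
\]
when $\eta^2K\ge1$. Thus $|\zeta-a|\le2\eta\rho$ and $\Gamma\subset\ball(\zeta^0,\rho/40)$. Maximality now gives, for $\zeta\in\Gamma$ and $|h|\le\rho/40$,
\begin{equation}\label{eq:G}
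|G(\zeta)|\ge e^{-S},\qquad|G(\zeta+h)|\le|G(\zeta)|\exp\bigl(256\lambda|h|+64\nu|h|^2/\rho\bigr).
\end{equation}
Near $\Gamma$ the function $u$ is harmonic. The image of $\Gamma$ under $\zeta\mapsto\zeta-\nabla u(\zeta)/(2\Lambda)$ contains $\ball(\zeta^0,\eta\rho)$. On $\Gamma$, the Jacobian matrix $I-\nabla^2u/(2\Lambda)$ is positive semidefinite and has trace $4$, so its determinant lies in $[0,1]$. The area formula gives $|\Gamma|\ge|\ball(\zeta^0,\eta\rho)|$.

\emph{Step 3: choice of the point.} Apply Lemma~\ref{lem:good} to $x$ and to $\tilde x$. Take $T=T(R,\eta)$ so large that the two exceptional sets cannot cover $\Gamma$, and fix $\zeta\in\Gamma$ outside them. For large $K_0$ we have $TH/\rho\le2T\nu/K\le\lambda$. In particular $|X(\zeta)|,|\tilde X(\zeta)|\ge e^{-S}$.

Let $|h|\le\rho/40$. The ball $\ball(\zeta+h,|h|)$ fills one sixteenth of $\ball(\zeta,2|h|)$. Hence the average of $|\log|X|-\log|X(\zeta)||$ over it is at most $32\lambda|h|$. By the submean inequality, for any entire function $F$,
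\begin{equation}\label{eq:X}
|X(\zeta+h)|\le e^{32\lambda|h|}|X(\zeta)|,\qquad
|F(\zeta+h)|\le\frac{e^{32\lambda|h|}}{|X(\zeta)|}\sup_{\ball(\zeta,2|h|)}|FX| .
\end{equation}
The same holds for $\tilde X$. Take $F(\zeta')=W(\zeta')e^{n\cdot\zeta'}$, so that $FX=e^{n\cdot\zeta'}E_1-G\tilde X$. By \eqref{eq:Ebound} and \eqref{eq:small}, on $\ball(\zeta^0,\rho/20)$ the first term has modulus at most $e^{2S}\delta\le|G(\zeta)\tilde X(\zeta)|/4$. In particular
\begin{equation}\label{eq:lowerpoint}
|W(\zeta)X(\zeta)|\ge\tfrac34|Y(\zeta)\tilde X(\zeta)|,\qquad|Y(\zeta)\tilde X(\zeta)|\ge e^{-4S}.
\end{equation}

\emph{Step 4: the hypotheses of Lemma~\ref{lem:wkb}.} Consider the four pairs
\[
(F,\xi)=(X,0),\quad(\tilde X,0),\quad(Y,n),\quad(W,n).
\]
By \eqref{eq:G}--\eqref{eq:lowerpoint}, each of the corresponding functions $g$ satisfies
\[
|g(h)|\le2\exp\bigl(C\lambda|h|+C\nu|h|^2/\rho\bigr)\qquad(|h|\le\rho/80).
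\]
For large $K_0$ we have $1/\lambda\le\rho/80$ and $\nu/(\lambda^2\rho)=1/(\eta^2S)\le1$. So $|g(h)|\le C$ for $|h|\le1/\lambda$, and $|g(h)|\le2e^{CN|h|}$ for $|h|\le\rho/80$.

For larger $h$ a crude bound suffices. We have $\norm y_\infty\le e^{4K\sqrt N}$. By \eqref{eq:zw}, the coefficients of each $F$ have $\ell^1$ norm at most $e^{CK\sqrt N}$. By \eqref{eq:lowerpoint}, $|F(\zeta)|\ge e^{-CK\sqrt N}$. Therefore $|g(h)|\le e^{CK\sqrt N+2N|h|}$. Since $K\sqrt N\le\sqrt2N\rho$, this is at most $e^{CN|h|}$ for $|h|\ge\rho/80$.

\emph{Step 5: conclusion.} Note that $|\tau|N\lambda\le2\pi\eta\le1$. Apply Lemma~\ref{lem:wkb} to the four factors of $E_2$ in \eqref{eq:E}, and substitute $WX=E_1-Y\tilde X$. At $\zeta$ we obtain
\[
E_2=Y\tilde X\bigl(2i\sin(\tau D(n))+O(|\tau|N\lambda)\bigr)+O(|E_1|).
\]
By \eqref{eq:Ebound} and \eqref{eq:lowerpoint},
\[
|\sin(\tau D(n))|\le C\eta|\tau|N\nu+Ce^{4S}\delta .
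\]
As $n\notin\cQ$, either both coordinates of $n$ are at most $N/10$, or one lies in $[N/10,9N/10]$. In both cases $D(n)\ge N\nu/25$. Also $|\tau|D(n)\le\kappa/2\le\pi/2$. The left side is thus at least $|\tau|N\nu/40$. Fix $\eta$ with $C\eta\le1/80$. Then $\kappa/N\le|\tau|N\nu\le Ce^{4S}\delta$, as required.
\end{proof}

\subsection{Joining the four corners}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
On $\cQ$ we have $\Phi\ge(1+\sqrt2)K\sqrt{0.9N}$. For $m_1+m_2\le0.6N$ we have $\Phi(m)\le K\sqrt{3.6N}$. These bounds differ by more than $K\sqrt N/3$. Also $\norm y_\infty\le(1+R)\norm z_\infty$. Lemma~\ref{lem:corner}, applied from each corner $v$ after a reflection, gives
\[
|z(m)-c_vx(m)|\le C\Delta\quad(\norm{m-v}_1\le0.6N),\qquad
\Delta=\kappa^{-1}e^{CK\sqrt N}\delta+e^{-K\sqrt N/3}\norm z_\infty .
\]
The regions of two adjacent corners share a marked pixel. Hence $|c_v-c_{\mathbf 0}|\le C\Delta$ for all $v$, and $|y|\le C\Delta$ on $\cQ$. Apply Lemma~\ref{lem:corner} once more, now with $K_0$ in place of $K$, and use \eqref{eq:zw}. The result is
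\[
\norm z_\infty\le\kappa^{-1}e^{CK\sqrt N}\delta+CNe^{(4K_0-K/3)\sqrt N}\norm z_\infty .
\]
Choose $K=K(R)$ so that the last coefficient is at most $1/2$ for all $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A trigonometric polynomial with frequencies in $[-N,N]^2$ is bounded by $(2N+1)^2$ times the mean of its modulus on $\Omega$. Hence $\delta\le CN^3\norm{\re(Bz)}$, and Proposition~\ref{prop:linear} gives the bound on $\gamma$.

For \eqref{eq:stab}, multiply $x'$ by a constant phase so that, at each marked pixel, $x'(n)$ vanishes or makes an angle of at least $\pi/8$ with $-x(n)$. Then $|x+x'|\ge1/3$ at these pixels. Choose $t\in\R$ so that
\[
z=x-x'-it(x+x')=(1-it)x-(1+it)x'
\]
is orthogonal to $i(x+x')$. Then $\dist(x,x')\le\norm z$. Apply Proposition~\ref{prop:linear} to $3(x+x')$ and $z$, with $6R$ in place of $R$. Here
\[
\delta=6\max_{j,\omega}\bigl||\hat x_{d_j}(\omega)|^2-|\hat x'_{d_j}(\omega)|^2\bigr|\le CN^3\norm{\,|Ax|-|Ax'|\,},
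\]
and \eqref{eq:stab} follows. For a real image, $|\hat x_{-d}(\omega)|=|\hat x_d(-\omega)|$. One pattern with shift $d_1$ therefore contains the two patterns with shifts $\pm d_1$.
\end{proof}

\begin{remark}[The shifts $\pm3$]
For general $\tau$, a discrete form of the edge recursion \cite{TF} gives a weaker bound. Suppose that $\varsigma=\min_{1\le k\le N^2}|\sin k\tau|>0$. All coefficients of $E_1$ and $E_2$ are at most $\delta$ in modulus, so $|w(0)|\le\delta$. For $n\ne0$ with $n_1,n_2<N$, the coefficients at $n$ are
\[
y(n)\tilde x(0)+w(n)x(0)\qquad\text{and}\qquad e^{i\tau D(n)}y(n)\tilde x(0)+e^{-i\tau D(n)}w(n)x(0),
\]
plus $O(N^2)$ terms involving $y(m)$ or $w(m)$ with $m\le n$, $m\ne n$. Induction on $n_1+n_2$ gives $|y(n)|+|w(n)|\le(CN^2/\varsigma)^{2N}\delta$. The four reflections of this region cover $\cN$, and adjacent ones share a marked pixel. By \eqref{eq:zw}, $\norm z_\infty\le CN(CN^2/\varsigma)^{2N}\delta$.

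For $\tau=6$, Mahler's inequality $|\pi-p/q|>q^{-42}$, $q\ge2$ \cite{Mahler}, gives $\varsigma\ge N^{-C}$. So for the shifts $\pm3$ of \cite{LZ}, the conclusions of Theorem~\ref{thm:upper} hold with $e^{CN\log N}$ in place of $\kappa^{-1}e^{C\sqrt N}$. In particular, for these shifts the examples of Theorem~\ref{thm:lower} in $\cK_R$ are determined by their data and satisfy the hypothesis $\sigma_2<1$ of \cite{LZ}.
\end{remark}

\section{Conclusion}\label{sec:concl}

For images with pixel moduli between $1$ and a fixed $R>1$, the local convergence theorem of \cite{LZ} cannot be given a uniform factor better than $1-\exp(-c\sqrt N)$. This holds for any two quadratic phase shifts and any relaxation parameters in $[0,1]$. Two weakly defocused patterns attain this order, both for the local rate with $\beta=1/2$ and for global stability. For $R=2$, no fixed number of quadratic masks makes the worst gap polynomial. Two questions remain open: the exact order for strong shifts such as $\pm3$, and whether three or more well chosen shifts can improve on the exponent $1/2$.

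\end{document}
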